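# Requested and Delivered Fairness in Regression: Sharp Relaxation Gaps and a Stronger Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deza, Gómez and Atamtürk relax least squares regression under demographic parity to a conic program, which serves both as a lower bound and as an estimator. We ask how much of a requested reduction in disparity this relaxation delivers. For random data, a small request $\delta$ and a threshold grid of mesh $\eta=O(\delta)$, the answer is $\theta(\delta-\rho\eta)_+$ to first order, with explicit constants $\rho>0$ and $\theta<1$. On a fine grid, the relaxation certifies the same fraction $\theta$ of the price of fairness. Convexifying all predictions jointly with the undiscretized constraint does not improve $\theta$, which can be arbitrarily small for Gaussian features. We then pass this barrier. Two linear inequalities per grid cell and one small semidefinite block give a relaxation that delivers and certifies a fraction $1-o(1)$ on the same grid.

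## 1 Introduction

Regression models used in lending, admissions and health care are often required to treat demographic groups alike. The requirement is typically a bound on the distance between the groups' distributions of predictions. Training under such a bound is a non-convex problem, and exact methods handle only small datasets. In practice, the bound is imposed on a convex relaxation.

Deza et al. (2024) derive a strong relaxation by convexifying the loss of each observation together with its threshold indicators. Its solutions trace good accuracy–fairness curves. The authors also report that it underestimates the disparity of its own solutions, and that its root gap grows with the weight on fairness. This raises a basic question: *if the relaxation is asked to reduce disparity by $\delta$, by how much does it actually reduce it?* We answer this question, identify two separate causes of the shortfall, and remove both to first order.

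### 1.1 Problem statement

The data are $(x_i,y_i,a_i)\in\mathbb R^n\times\mathbb R\times\{0,1\}$, $i\in[m]$, with design matrix $X$. Class $a$ has $m_a=\hat\pi_a m$ members, and $\hat{\mathbb E}_a$ denotes the average over them. Let $\hat\Sigma=X^\top X/m$, write $\|d\|_{\hat\Sigma}^2=d^\top\hat\Sigma d$, and let $\hat w$ be the ordinary least squares solution. Then
$$\hat L(w):=\tfrac1m\|Xw-y\|^2=\hat L(\hat w)+\|w-\hat w\|_{\hat\Sigma}^2 .$$
Define
$$\hat H_a(w,t)=\hat{\mathbb E}_a\mathbf 1(w^\top x_i>t),\qquad \hat D=\hat H_1-\hat H_0,\qquad \hat K(w)=\sup_t|\hat D(w,t)|.$$
The distance to demographic parity used by Deza et al. is $\hat\pi_0\hat K$. We drop the constant factor and consider
$$\min_w\ \hat L(w)\quad\text{s.t.}\quad \hat K(w)\le\epsilon,\qquad\text{where }\epsilon=\hat K(\hat w)-\delta.\tag{FR}$$
We call $\delta$ the *requested* reduction and $\hat K(\hat w)-\hat K(w)$ the reduction *delivered* by $w$. The *excess value* of a problem is its optimal value minus $\hat L(\hat w)$. The excess value $\Gamma$ of (FR) is the price of fairness. The excess value of a relaxation is the part of this price that it certifies. Relaxations use thresholds $b_1<\dots<b_\ell$ with spacing $\eta>0$.

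We take the observations to be i.i.d., with $n$ fixed. Population quantities are written without hats, $w^\circ$ is the population least squares solution, and $K^\circ=K(w^\circ)$. We assume the following.

- **(A1)** $x$ and $y$ have finite fourth moments, $\Sigma\succ0$, and $\pi_0,\pi_1>0$.
- **(A2)** For some $C$, all $w$ near $w^\circ$ and all intervals $I$, we have $\mathbb E[(1+\|x\|^2)\mathbf 1(w^\top x\in I)]\le C|I|$.
- **(A3)** $|D(w^\circ,\cdot)|$ has a unique maximizer $\beta$, and the classes are labeled so that $D(w^\circ,\beta)>0$. The functions $H_0,H_1$ are $C^2$ near $(w^\circ,\beta)$, and
$$g:=\nabla_wD(w^\circ,\beta)\ne0,\qquad \kappa:=-\partial_t^2D(w^\circ,\beta)>0.$$

Since $\partial_tD(w^\circ,\beta)=0$, the prediction $w^{\circ\top}x$ has the same density $\rho$ at $\beta$ in both classes. We have $\rho>0$, as otherwise both densities would be minimal at $\beta$ and $\kappa$ would vanish. The results are expressed through
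$$G=g^\top\Sigma^{-1}g,\qquad A=\frac{\kappa\,(1-\pi_0\pi_1)}{9\,\pi_0\pi_1},\qquad \theta=\frac{G}{G+A}\in(0,1).\tag{1}$$
Unless stated otherwise, limits are taken along deterministic sequences with
$$m\to\infty,\qquad\delta\downarrow0,\qquad m\delta^2\to\infty,\qquad\eta=O(\delta),\tag{2}$$
and $[b_1,b_\ell]$ contains a fixed neighborhood of $\beta$. The third condition says that the request exceeds the sampling noise. The request may tend to zero arbitrarily slowly, and the grid may be arbitrarily fine.

### 1.2 Related work

Agarwal et al. (2019) train randomized regressors under the parity constraint by discretizing the thresholds. Lohaus et al. (2020) show that common convex surrogates in classification can return unfair models. Ye et al. (2024) give lower bounds for Wasserstein fairness, including one that is asymptotically tight for certain distributions but NP-hard to compute. The closest work is Deza et al. (2024), who prove that their formulation is the convex hull for one observation and assess it on larger instances by computation. We are not aware of an earlier analysis of its gap for many observations.

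Our semidefinite lifting is a multi-threshold version of the one Cepeda et al. (2024) use for the 0–1 loss. See also Choi et al. (2025) for step function penalties, and Dong et al. (2015) for sparse regression and a probabilistic reading of such relaxations. What is new here is its combination with cell inequalities and the proof that the combination closes the first-order gap.

Our bound on the joint convex hull uses majorization, as Kim et al. (2022) do for permutation-invariant sets. The upper bounds use the convex order theorem of Strassen (1965). Bołbotowski and Bouchitté (2024) study the least variance needed to spread two laws to a common one, which is the exact-parity analogue of the subproblem in §3.2.

### 1.3 Contributions and outline

**Contributions.** We determine the first-order behavior of four relaxations. In the table, values hold up to $o_P(\delta^2)$. Delivered reductions hold up to $o_P(\delta)$, for every optimal solution.

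| Problem | Excess value | Delivered reduction |
|---|---|---|
| (SR): strong relaxation of Deza et al. | $\theta(\delta-\rho\eta)_+^2/G$ | $\theta(\delta-\rho\eta)_+$ |
| (CI): (SR) with cell inequalities | $\theta\delta^2/G$ | $\theta\delta$ |
| (CE): convex envelope over all $m$ predictions | $\theta\delta^2/G$ | $\theta\delta$ |
| (LR): (CI) with a semidefinite block of order $n+1$ | $\delta^2/G$ | $\delta$ |
| (FR): exact problem | $\delta^2/G$ | $\delta$ |

Thus (SR) ignores the first $\rho\eta$ of a request and delivers a fraction $\theta$ of the rest. Linear inequalities in the existing variables remove the first loss. No convexification in the space of predictions can reduce the second. Relaxation (LR), which uses the design matrix, removes both.

**Outline.** In §2 we present the relaxations and their deterministic properties. In §3 we prove the table. In §4 we compute $\theta$ for Gaussian classes, show that for such classes a gap persists at every binding positive fairness level, and treat the regularized problem.

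## 2 Relaxations for fair regression

Throughout, $v_i=w^\top x_i$ and $\mathcal L_i(v)=(v-y_i)^2$.

### 2.1 The strong relaxation

The constrained form of the relaxation of Deza et al. (2024, Corollary 1), which we call (SR), minimizes $\frac1m\sum_i s_i$ subject to
$$
\begin{aligned}
&v_i=b_1-p_{i0}+\sum_{j=1}^\ell p_{ij},\qquad p_{i0},p_{i\ell}\ge0,\qquad z_i\in[0,1]^\ell,\\
&\eta z_{i,j+1}\le p_{ij}\le\eta z_{ij},\qquad j\in[\ell-1],\\
&s_i\ge(1-z_{i1})\,\mathcal L_i\Big(b_1-\frac{p_{i0}}{1-z_{i1}}\Big)+z_{i\ell}\,\mathcal L_i\Big(b_\ell+\frac{p_{i\ell}}{z_{i\ell}}\Big)\\
&\qquad+\sum_{j=1}^{\ell-1}(z_{ij}-z_{i,j+1})\,\mathcal L_i\Big(b_j+\frac{p_{ij}-\eta z_{i,j+1}}{z_{ij}-z_{i,j+1}}\Big)
\end{aligned}\tag{3}
$$
for $i\in[m]$, with the perspective functions closed at zero, and
$$|\hat{\mathbb E}_1z_{ij}-\hat{\mathbb E}_0z_{ij}|\le\epsilon,\qquad j\in[\ell].\tag{4}$$

Put $b_0=-\infty$ and $b_{\ell+1}=\infty$. A *lottery* is a random pair $(V,J)\in\mathbb R\times\{0,\dots,\ell\}$ with $b_J\le V\le b_{J+1}$. The next statement rephrases the hull description of Deza et al.

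**Proposition 1 (Lotteries).** *Constraints (3) hold if and only if there is a lottery $(V_i,J_i)$ with $\mathbb EV_i=v_i$, $s_i\ge\mathcal L_i(v_i)+\operatorname{Var}V_i$, $p_{i0}=\mathbb E(b_1-V_i)_+$, and*
$$z_{ij}=\mathbb P(J_i\ge j),\qquad p_{ij}=\int_{b_j}^{b_{j+1}}\mathbb P(V_i>t)\,dt,\qquad j\in[\ell].$$

*Proof.* Given (3), give the cells the probabilities $1-z_{i1}$, $z_{ij}-z_{i,j+1}$ and $z_{i\ell}$. On each cell, let $V_i$ be the argument of $\mathcal L_i$ in the corresponding term. If an end cell has probability zero, its $p$-variable vanishes because the loss is superlinear. The identities follow by substitution. Conversely, given a lottery, these arguments equal $\mathbb E[V_i\mid J_i=j]$, and Jensen's inequality gives (3). ∎

For lotteries with means $v_i$, write
$$\Phi=\frac1m\sum_i\operatorname{Var}V_i,\qquad \hat Q_a(t)=\hat{\mathbb E}_a\mathbb P(V_i>t).$$
With the $s_i$ minimal, the excess objective of (SR) is $\|w-\hat w\|_{\hat\Sigma}^2+\Phi$. The relaxation can therefore meet a request by moving $w$ or by adding variance. Only the first changes the model that is returned.

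### 2.2 Cell inequalities and the convex envelope

If $w$ is feasible for (FR), take $V_i=v_i$ and $J_i=\#\{j:b_j<V_i\}$. Integrating $|\hat D(w,t)|\le\epsilon$ over a cell shows that the *cell inequalities*
$$|\hat{\mathbb E}_1p_{ij}-\hat{\mathbb E}_0p_{ij}|\le\epsilon\eta,\qquad j\in[\ell-1],\tag{5}$$
are valid for (FR). Let (CI) be (SR) together with (5).

We use (5) as follows. Let $f$ be a distribution function whose density is Lipschitz and supported in $[b_1,b_\ell]$. Let $N$ be the $\eta$-neighborhood of this support, and let $\tilde f$ interpolate $f$ linearly on the grid. Then $\mathbb E\tilde f(V_i)$ is a convex combination of the $p_{ij}/\eta$, with weights $f(b_{j+1})-f(b_j)$. Also $|f-\tilde f|\le\frac{\eta^2}{8}\|f''\|_\infty\mathbf 1_N$. Hence (5) implies
$$\big|\hat{\mathbb E}_1\mathbb Ef(V_i)-\hat{\mathbb E}_0\mathbb Ef(V_i)\big|\le\epsilon+\frac{\eta^2}8\|f''\|_\infty\sum_a\hat{\mathbb E}_a\mathbb P(V_i\in N).\tag{6}$$

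One could go further and convexify many observations at once. Call $v\in\mathbb R^m$ *fair* if the empirical distribution functions of its two classes differ by at most $\epsilon$ everywhere. Let $F$ be the largest convex function with $F(v)\le\frac1m\|v-y\|^2$ at every fair $v$, and consider
$$\min_w F(Xw).\tag{CE}$$
This problem dominates every convex relaxation that is valid for all fair vectors and uses $X$ only through $v=Xw$. In particular, for each $w$, the value $F(Xw)$ is at least the best objective of (CI) with that $w$. In the other direction we have the following bound.

**Proposition 2 (Joint convexification).** *If lotteries with mean vector $v$ satisfy $\sup_t|\hat Q_1(t)-\hat Q_0(t)|\le\epsilon-1/m_0-1/m_1$, then $F(v)\le\frac1m\|v-y\|^2+\Phi$.*

*Proof.* Fix a class $a$ and split $(0,1)$ into $m_a$ equal intervals. Let $q^a\in\mathbb R^{m_a}$ list the averages, over these intervals, of the quantile function of the law with tail $\hat Q_a$.

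This law is obtained by choosing a member $i$ of the class uniformly and drawing $V_i$. The sum of any $k$ of the means $v_i$ is $m_a$ times the integral of the draw over an event of probability $k/m_a$. It is thus at most the sum of the $k$ largest entries of $q^a$, with equality for $k=m_a$. So $q^a$ majorizes the class-$a$ part of $v$. By Rado's theorem (see Kim et al., 2022, Lemma 2.2), that part is a convex combination of permutations of $q^a$.

For each $t$, the quantile function takes values both above $t$ and at most $t$ on at most one interval. Hence the empirical tail of $q^a$ is within $1/m_a$ of $\hat Q_a$, and all within-class permutations of $q=(q^0,q^1)$ are fair. By convexity,
$$F(v)\le\tfrac1m\big(\|q\|^2-2y^\top v+\|y\|^2\big).$$
Finally, $\|q\|^2\le\sum_i\mathbb EV_i^2=\|v\|^2+m\Phi$ by Jensen's inequality. ∎

### 2.3 A lifted relaxation

Relaxation (LR) adds to (CI) a symmetric $n\times n$ matrix $W$ and the constraints
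$$s_i=x_i^\top Wx_i-2y_iw^\top x_i+y_i^2,\quad i\in[m],\qquad\begin{pmatrix}1&w^\top\\w&W\end{pmatrix}\succeq0.\tag{7}$$
Taking $W=ww^\top$ shows that (LR) is a relaxation of (FR). Put $S=W-ww^\top\succeq0$ and $\sigma^2=\langle\hat\Sigma,S\rangle$. The excess objective is now $\|w-\hat w\|_{\hat\Sigma}^2+\sigma^2$, and Proposition 1 gives
$$\operatorname{Var}V_i\le x_i^\top Sx_i.$$
This prevents the variance that is paid for from being concentrated on the few observations near one threshold.

**Proposition 3 (Smoothed parity).** *Consider a feasible point of (LR). Let $r\ge\eta$, and let $k$ be the symmetric triangular density on an interval $[t-r,t+r]\subseteq[b_1,b_\ell]$. Suppose that every interval $I$ with $|I|\ge r$ satisfies*
$$\sum_a\hat{\mathbb E}_a\mathbf 1(v_i\in I)\le M|I|,\qquad\sum_a\hat{\mathbb E}_a\big[x_ix_i^\top\mathbf 1(v_i\in I)\big]\preceq M|I|\,\hat\Sigma.\tag{8}$$
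*Then*
$$\Big|\int k(u)\hat D(w,u)\,du\Big|\le\epsilon+\frac{M(9\sigma^2+\eta^2)}{r}.$$

*Proof.* Let $f$ be the distribution function of $k$, so that $\|f''\|_\infty=r^{-2}$ and $N\subseteq[t-2r,t+2r]$. Set $\gamma(v)=\max\{r,|v-t|-2r\}^{-2}$. For all real $v$ and $V$,
$$
\begin{aligned}
|f(V)-f(v)-f'(v)(V-v)|&\le\gamma(v)(V-v)^2,\\
\mathbf 1(V\in N)&\le\mathbf 1(|v-t|\le3r)+\gamma(v)(V-v)^2.
\end{aligned}
$$
If $|v-t|\le3r$, the first inequality follows from Taylor's theorem and the second is trivial. Otherwise $f'(v)=0$, and both left-hand sides are at most $1$ and vanish unless $|V-v|\ge|v-t|-2r$.

The nonempty superlevel sets of $\gamma$ are intervals of length at least $6r$, and $\int\gamma=8/r$. Integrating (8) over these sets gives
$$\sum_a\hat{\mathbb E}_a\big[\gamma(v_i)\operatorname{Var}V_i\big]\le\sum_a\hat{\mathbb E}_a\big[\gamma(v_i)\,x_i^\top Sx_i\big]\le\frac{8M\sigma^2}r.$$
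The integral in the statement equals $\hat{\mathbb E}_1f(v_i)-\hat{\mathbb E}_0f(v_i)$. Since $\mathbb EV_i=v_i$, inequality (6) bounds its absolute value by
$$\epsilon+\frac{8M\sigma^2}r+\frac{\eta^2}{8r^2}\Big(6Mr+\frac{8M\sigma^2}r\Big).$$
The claim follows from $\eta\le r$. ∎

## 3 Strength of the relaxations

We assume (A1)–(A3) and (2) throughout this section, and write
$$d=w-w^\circ,\qquad\omega=\delta^2+\eta^{4/3}+m^{-1/2}=o(\delta).$$

### 3.1 The exact problem

Over a VC class of functions with a square-integrable envelope, the expected largest deviation between sample and population means is $O(m^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By (A1), this applies to indicators of halfspaces and to the functions in (A2). Together with the central limit theorem, it gives
$$\sup_{w,t}|\hat H_a-H_a|,\quad\|\hat w-w^\circ\|,\quad\|\hat\Sigma-\Sigma\|,\quad|\hat\pi_a-\pi_a|\ =\ O_P(m^{-1/2}).\tag{9}$$
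In particular, $\|w-\hat w\|^2_{\hat\Sigma}=\|d\|_\Sigma^2+O_P(\delta m^{-1/2})$ whenever $d=O_P(\delta)$.

By Taylor's theorem, as $d,\tau\to0$ and $\nu\downarrow0$,
$$
\begin{aligned}
H_1(w,\beta+\tau)-H_0(w,\beta+\tau-\nu)={}&K^\circ+g^\top d-\rho\nu-\tfrac\kappa2\tau^2\\
&+o(\tau^2)+O\big((\|d\|+\nu)(\|d\|+\nu+|\tau|)\big).
\end{aligned}\tag{10}
$$
Moreover, there are $c,C>0$ such that, for small $d$ and all $t$,
$$-K^\circ+c\le D(w,t)\le K^\circ+g^\top d+C\|d\|^2-c\min\{(t-\beta)^2,1\}.\tag{11}$$
For $t$ near $\beta$, this follows from (10) with $\nu=0$. For other $t$, note that $D(w^\circ,\cdot)$ is continuous, vanishes at infinity and reaches $K^\circ$ in absolute value only at $\beta$. Pólya's theorem gives $D(w,\cdot)\to D(w^\circ,\cdot)$ uniformly, and (11) follows.

Combining (9)–(11), uniformly for small $d$,
$$\hat K(w)=K^\circ+g^\top d+O(\|d\|^2)+O_P(m^{-1/2}),\qquad\epsilon=K^\circ-\delta+O_P(m^{-1/2}).\tag{12}$$

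**Proposition 4 (Price of fairness).** *We have $\Gamma=\delta^2/G+O_P(\delta\omega)$, and every optimal solution of (FR) delivers $\delta+O_P(\omega)$.*

*Proof.* By (12), the point $d=-(\delta+C\omega)\Sigma^{-1}g/G$ is feasible with limiting probability as close to one as desired, if $C$ is large. This gives the upper bound on $\Gamma$. An optimal solution therefore has $d=O_P(\delta)$, and feasibility gives $-g^\top d\ge\delta-O_P(\omega)$. Both remaining bounds follow from $|g^\top d|\le\sqrt G\,\|d\|_\Sigma$. ∎

**Remark 1.** The lower bound needs only the constraint at the threshold nearest to $\beta$. So Proposition 4 also holds if parity is imposed only on the grid. The loss $\rho\eta$ below appears only once the discretized problem is relaxed.

### 3.2 Relaxations in the space of predictions

We treat three relaxations together. Let $\nu=\eta$ for (SR), let $\nu=0$ for (CI) and (CE), and put $\delta'=(\delta-\rho\nu)_+$.

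Both bounds use a triangular density with mean $\beta$ that rises over a length $\pi_1T$ and then falls over a length $\pi_0T$. Its slopes and variance are
$$\frac{2}{\pi_1T^2},\qquad-\frac2{\pi_0T^2},\qquad\text{and}\qquad\frac{T^2(1-\pi_0\pi_1)}{18}.\tag{13}$$

**Lemma 1 (Variance required).** *Fix $R>0$. Uniformly over feasible points of (SR) or (CI) with excess objective at most $R\delta^2$,*
$$\Phi\ge\frac{(\delta-\rho\nu+g^\top d)_+^2}{A}-o_P(\delta^2).$$

*Proof.* Let $e=\delta-\rho\nu+g^\top d=O_P(\delta)$. We may assume $e>0$. Put $\lambda=2e/A$ and $T^2=\lambda/(\hat\pi_0\hat\pi_1)$. Let $k$ be the triangular density above, with $\hat\pi_a$ in place of $\pi_a$, and let $f$ be its distribution function. By (1) and (13), $k$ has variance $(1+o_P(1))e/\kappa$, and
$$-2\hat\pi_1\le\lambda f''\le2\hat\pi_0.$$
Taylor's theorem gives
$$\hat\pi_1\operatorname{Var}V_i\ge\lambda\big[f(v_i)-\mathbb Ef(V_i)\big],\qquad\hat\pi_0\operatorname{Var}V_i\ge\lambda\big[\mathbb Ef(V_i+\nu)-f(v_i+\nu)\big].$$
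Average the first inequality over class 1 and the second over class 0, and add:
$$\Phi\ge\lambda\int k(t)\big[\hat H_1(w,t)-\hat H_0(w,t-\nu)\big]dt-\lambda\int k(t)\big[\hat Q_1(t)-\hat Q_0(t-\nu)\big]dt.\tag{14}$$
The support of $k$ lies within $O_P(\sqrt\delta)$ of $\beta$. By (9), (10) and (12), the first integral equals
$$K^\circ+g^\top d-\rho\nu-e/2+o_P(\delta)=\epsilon+e/2+o_P(\delta).$$
We bound the second by cases.

• **Case (SR).** For $t\in(b_j,b_{j+1})$ with $j\in[\ell-1]$, the event $V_i>t$ implies $J_i\ge j$, which implies $V_i>t-\eta$. Hence
$$\hat Q_1(t)-\hat Q_0(t-\eta)\le\hat{\mathbb E}_1z_{ij}-\hat{\mathbb E}_0z_{ij}\le\epsilon,$$
and the second integral is at most $\epsilon$.

• **Case (CI).** By (6), $\lambda$ times the second integral is at most $\lambda\epsilon+\frac{\eta^2}4\sum_a\hat{\mathbb E}_a\mathbb P(V_i\in N)$. With probability tending to one, $N$ lies within $\delta^{1/3}$ of $\beta$. Then
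$$\mathbb P(V_i\in N)\le\mathbf 1(|v_i-\beta|\le2\delta^{1/3})+\delta^{-2/3}\operatorname{Var}V_i.$$
The class averages of the right-hand side are $o_P(1)$, by (A2), (9) and $\Phi\le R\delta^2$. The error term is therefore $o_P(\delta^2)$.

In both cases (14) gives $\Phi\ge\lambda e/2-o_P(\delta^2)=e^2/A-o_P(\delta^2)$. ∎

To match this bound, we construct lotteries from a prescribed change in the tail function. Derivatives at kinks are taken from the right.

**Lemma 2 (Spreading).** *Let $v$ be a square-integrable random variable with tail $H$ and with density at least $c>0$ on a compact interval $I$. Let $h\ge0$ vanish outside $I$, with $h(t)+ct^2/2$ convex on $\mathbb R$. Then there is a random variable $V$ with*
$$\mathbb E[V\mid v]=v,\quad|V-v|\le|I|,\quad\mathbb P(V>t)=H(t)-h'(t),\quad\mathbb E(V-v)^2=2\int h.$$

*Proof.* Add the distributional derivative $h''$ to the law of $v$. The result is a nonnegative measure with the same mass and mean. Its tail is $H-h'$, its second moment is larger by $2\int h$, and its integral of $(\cdot-t)_+$ is larger by $h(t)\ge0$.

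By Strassen (1965), two laws with equal means whose integrals of $(\cdot-t)_+$ are ordered for all $t$ are the marginals of a martingale pair $(v,V)$. Wherever $h(t)=0$, the conditional Jensen inequality for $(\cdot-t)_+$ is tight, so almost surely $t$ is not strictly between $v$ and $V$. Applying this to the rationals outside $I$ gives $|V-v|\le|I|$. ∎

**Lemma 3 (Matching solution).** *The excess values of (SR), (CI) and (CE) are at most $\delta'^2/(G+A)+o_P(\delta^2)$.*

*Proof.* Fix $\alpha\in(0,1)$ and set
$$d=d^*:=-\frac{\delta'\,\Sigma^{-1}g}{G+A},\qquad e=(1-\theta)\delta'+\alpha\delta.$$
Then $g^\top d=-\theta\delta'\le0$ and $g^\top d-\rho\nu-e\le-(1+\alpha)\delta$.

*Step 1: the population.* Define $T$ by $e=\kappa T^2(1-\pi_0\pi_1)/18$. Let $k$ be the triangular density in (13), which now has variance $e/\kappa$, and let $t_-<t_0<t_+$ be its breakpoints. Set
$$h(t)=-\frac\kappa6(t-t_-)(t-t_0)(t-t_+)\quad\text{on }[t_-,t_+],\qquad h=0\text{ elsewhere}.$$
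The three breakpoints have mean $\beta$, and their squared distances to $\beta$ sum to $12e/\kappa$. Expanding the product gives $h'(t)=e-\kappa(t-\beta)^2/2$ on $(t_-,t_+)$. This quadratic is negative at $t_\pm$, which lie on opposite sides of $\beta$. Hence
$$h'(t)\ge e-\tfrac\kappa2(t-\beta)^2\ \text{ for all }t,\qquad\|h'\|_\infty=O(\delta).\tag{15}$$

Let $h_\pm=\max\{\pm h,0\}$. Apply Lemma 2 to $w^\top x$, using $h_+$ in class 1 and $h_-(\cdot+\nu)$ in class 0. This is allowed for small $\delta$: both densities exceed $\rho/2$ near $\beta$, the kinks of $h_\pm$ are convex, and $|h''|=O(\sqrt\delta)$ between them. The resulting tails satisfy
$$Q_1(t)-Q_0(t-\nu)=H_1(w,t)-H_0(w,t-\nu)-h'(t)\le K^\circ-(1+\alpha)\delta+o(\delta)\tag{16}$$
uniformly in $t$. To check the inequality, take a large constant $R$. For $|t-\beta|\le R\sqrt\delta$, use (10) and (15). For other $t$, we have $h'(t)=0$ and $H_0(w,t-\nu)\ge H_0(w,t)$, and (11) applies.

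Put $\lambda=\pi_0\pi_1T^2=2e/A$. Then $\lambda k'=2\pi_0$ where $h<0$, and $\lambda k'=-2\pi_1$ where $h>0$. The mean added variance is
$$2\int(\pi_1h_++\pi_0h_-)=-\lambda\int k'h=\lambda\int kh'=\lambda\Big(e-\frac e2\Big)=\frac{e^2}A.$$

*Step 2: the sample.* The vector $w$ is deterministic. Draw each $V_i$ independently from the conditional law in Step 1, given $(v_i,a_i)$. The conditional variances are i.i.d., lie in $[0,T^2]$ and have mean $e^2/A$. Their average has variance $O(\delta^3/m)$, so $\Phi=e^2/A+o_P(\delta^2)$.

The function $\hat Q_a$ is the conditional expectation, given the data, of the empirical tail of the draws. The VC bound and Jensen's inequality give $\sup_t|\hat Q_a-Q_a|=O_P(m^{-1/2})$. By (12) and (16), with probability tending to one,
$$\hat Q_1(t)-\hat Q_0(t-\nu)\le\epsilon-\alpha\delta/2\quad\text{for all }t.\tag{17}$$
By (15), we also have $\hat Q_a=H_a(w,\cdot)+O_P(\delta)$ uniformly.

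If $\nu=0$, then (17) and the lower bound in (11) give $\sup_t|\hat Q_1-\hat Q_0|\le\epsilon-\alpha\delta/2$ with probability tending to one. Since $m\delta\to\infty$, Proposition 2 bounds the excess value of (CE), and hence that of (CI), by $\|w-\hat w\|_{\hat\Sigma}^2+\Phi$.

*Step 3: rounding for (SR).* Let $\nu=\eta$. Choose thresholds $b_{j_1}<\beta<b_{j_2}$ at distance $\delta^{1/3}+O(\eta)$ from $\beta$. If $V_i\in[b_{j_1},b_{j_2}]$, round it randomly and without bias to an endpoint of its cell. When the result is $b_j$, set $J_i=j-1$ in class 1 and $J_i=j$ in class 0. Outside this window, keep $V_i$ and set $J_i=\#\{j:b_j<V_i\}$. The window has mass $o_P(1)$, so rounding adds $o_P(\eta^2)$ to $\Phi$.

For $j_1<j<j_2$, the opposite tie-breaking in the two classes gives
$$\hat{\mathbb E}_1z_{ij}=\frac1\eta\int_{b_j}^{b_{j+1}}\hat Q_1,\qquad\hat{\mathbb E}_0z_{ij}=\frac1\eta\int_{b_{j-1}}^{b_j}\hat Q_0,$$
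where $\hat Q_a$ denotes the tail before rounding. By (17), the difference is at most $\epsilon$.

Rounding moves $V_i$ by at most $\eta$, and $H_a(w,\cdot)$ is Lipschitz by (A2). So for every $j$ the difference equals $D(w,b_j)+O_P(\delta)$, uniformly. By (11), with probability tending to one it exceeds $-\epsilon$ for all $j$, and it is at most $K^\circ-c\delta^{2/3}/2<\epsilon$ for $j\le j_1$ and $j\ge j_2$. Thus (4) holds.

In all cases the excess objective is
$$\|d^*\|_\Sigma^2+\frac{e^2}A+o_P(\delta^2)=\frac{\delta'^2}{G+A}+O(\alpha\delta^2)+o_P(\delta^2).$$
Since $\alpha$ is arbitrary, the lemma follows. ∎

**Proposition 5 (Sharp gaps).** *Each of (SR), (CI) and (CE) has excess value $\theta\delta'^2/G+o_P(\delta^2)$. Every optimal solution satisfies $w=w^\circ+d^*+o_P(\delta)$ and delivers $\theta\delta'+o_P(\delta)$.*

*Proof.* The function
$$\psi(d)=\|d\|_\Sigma^2+(\delta-\rho\nu+g^\top d)_+^2/A$$
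has zero gradient at $d^*$. Its value there is $\delta'^2/(G+A)=\theta\delta'^2/G$, and strong convexity gives $\psi(d)\ge\psi(d^*)+\|d-d^*\|_\Sigma^2$.

By Lemma 3, an optimal solution has excess objective at most $\psi(d^*)+o_P(\delta^2)$. By Lemma 1, this objective is at least $\psi(d)-o_P(\delta^2)$. For (CE), apply Lemma 1 to the best point of (CI) with the same $w$. The value follows, and so does $d=d^*+o_P(\delta)$. By (12), the delivered reduction is $-g^\top d^*+o_P(\delta)=\theta\delta'+o_P(\delta)$. ∎

**Remark 2.** The proof shows where the request goes. Tie-breaking translates one class by a full cell at negligible cost, which absorbs $\rho\eta$. Variance within $O(\sqrt\delta)$ of $\beta$ absorbs a fraction $1-\theta$ of the rest.

The coefficients still move in the optimal direction $-\Sigma^{-1}g$. To first order, the estimator is thus efficient at the level it actually reaches, which is consistent with the good trade-off curves of Deza et al. For estimation, one can compensate by requesting more. This does not repair the lower bound.

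### 3.3 The lifted relaxation

**Proposition 6 (First-order exactness).** *The excess value of (LR) is $\Gamma-O_P(\delta\omega)=(1-o_P(1))\Gamma$. Every optimal solution satisfies*
$$\hat K(w)=\epsilon+O_P\big(\delta^2+\eta^{4/3}+m^{-1/2}\big),$$
*and the same estimate holds for the population disparity $K(w)$.*

*Proof.* Since (LR) is a relaxation, Proposition 4 shows that an optimal solution has $d=O_P(\delta)$ and
$$\|d\|_\Sigma^2+\sigma^2\le\delta^2/G+O_P(\delta\omega).\tag{18}$$
Take $r=(\delta^3+\sigma^2+\eta^2)^{1/3}$. Then $r=o_P(1)$, and $r\ge\max\{\delta,\eta\}$ once $\eta\le1$.

By (A2) and the VC bound, the class averages of $(1+\|x_i\|^2)\mathbf 1(v_i\in I)$ are at most $C|I|+O_P(m^{-1/2})$. This holds uniformly in $I$ and in $w$ near $w^\circ$. Since $r\ge\delta\gg m^{-1/2}$ and $\hat\Sigma\to\Sigma\succ0$, condition (8) holds for a fixed $M$ with probability tending to one.

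Apply Proposition 3 with $t=\beta$. Its right-hand side is at most $\epsilon+9Mr^2$. By (9) and (10), its integral equals $K^\circ+g^\top d+O_P(r^2+m^{-1/2})$. Using (12) and $r^2\le\delta^2+\sigma^{4/3}+\eta^{4/3}$, we obtain
$$-g^\top d\ge\delta-O_P(\omega+\sigma^{4/3}).\tag{19}$$
By the Cauchy–Schwarz inequality,
$$\|d\|_\Sigma^2\ge\delta^2/G-O_P(\delta\omega+\delta\sigma^{4/3}).\tag{20}$$
Comparison with (18) gives $\sigma^2\le B(\delta\omega+\delta\sigma^{4/3})$ for some $B=O_P(1)$. Young's inequality gives $B\delta\sigma^{4/3}\le\frac23\sigma^2+\frac13B^3\delta^3$. Hence $\sigma^2=O_P(\delta\omega)$, and since $\delta^2\le\omega$, we have $\sigma^{4/3}=O_P(\omega)$.

Now (20) gives the excess value. Inequalities (18) and (19) give $-g^\top d=\delta+O_P(\omega)$. The statements on $\hat K$ and $K$ follow from (12) and (9). ∎

In particular, when $\rho\eta\ge\delta$, relaxation (SR) delivers and certifies a vanishing fraction, while for (LR) on the same grid both fractions tend to one.

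**Remark 3.** Both additions are needed. Without (7), Proposition 5 applies. Suppose instead that (5) is dropped, and that the first feature is an intercept. Repeat Step 3 of Lemma 3 with $h=0$, $d=-(\delta'+\alpha\delta)\Sigma^{-1}g/G$ and $S=\operatorname{diag}(\eta^2/4,0,\dots,0)$. Inequality (16) still holds, and each rounding has variance at most $\eta^2/4=x_i^\top Sx_i$. The excess value is thus at most
$$(\delta-\rho\eta)_+^2/G+\eta^2/4+o_P(\delta^2).$$
This is a fixed fraction below $\Gamma$ when $\eta/\delta$ is a small positive constant.

## 4 Comparisons and extensions

### 4.1 Gaussian classes

Let $\pi_0=\pi_1=1/2$ and $x=(1,\xi)$, where $\xi\sim\mathcal N(\mu,I)$ in class 1 and $\xi\sim\mathcal N(-\mu,I)$ in class 0. Scale $y$ so that the slope vector $u$ of $w^\circ$ has unit length. Suppose that $u$ makes an angle $\vartheta\in(0,\pi/2)$ with $\mu$, and put $\zeta=u^\top\mu$.

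Let $\varphi$ be the standard normal density. The threshold $\beta$ is the intercept of $w^\circ$, and $D(w^\circ,\beta+\tau)=\int_{\tau-\zeta}^{\tau+\zeta}\varphi$. Hence
$$\rho=\varphi(\zeta),\qquad\kappa=2\zeta\varphi(\zeta),\qquad g=\big(0,\,2\varphi(\zeta)(\mu-\zeta u)\big).$$
Since $\Sigma=\operatorname{diag}(1,I+\mu\mu^\top)$,
$$A=\frac23\zeta\varphi(\zeta),\qquad G=4\varphi(\zeta)^2\,\|\mu\|^2\sin^2\vartheta\;\frac{1+\zeta^2}{1+\|\mu\|^2}.$$
For $\|\mu\|=1$, this gives $\theta\approx0.50$ at $\vartheta=45^\circ$ and $\theta\approx0.09$ at $\vartheta=15^\circ$. As $\vartheta\to0$, we have $\theta\to0$. So the factor $1/\theta$ by which (LR) improves on the full convex envelope is unbounded, even with two Gaussian features.

### 4.2 Fixed fairness levels

For Gaussian classes, the shortfall is not confined to small requests.

**Proposition 7 (A gap at every level).** *Assume (A1), and let $x=(1,\xi)$ with $\xi$ nondegenerate Gaussian in each class. Fix any $\epsilon\in(0,K^\circ)$. There is $c>0$ such that, with probability tending to one and for every grid, each of (SR), (CI) and (CE) has excess value at most $\Gamma-c$, and all their optimal solutions satisfy $\hat K(w)>\epsilon+c$.*

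*Proof.* Let $\Gamma^\circ(\epsilon)=\min\{\|w-w^\circ\|_\Sigma^2:K(w)\le\epsilon\}$. Since $K$ is lower semicontinuous, the minimum is attained at some $w^*$, is positive, and is right-continuous in $\epsilon$. For $u\in(0,1)$, the point $w_u=w^*+u(w^\circ-w^*)$ has $\|w_u-w^\circ\|_\Sigma^2\le(1-u)\Gamma^\circ(\epsilon)$.

For small $u$, we construct $V$ with conditional mean $w_u^\top x$ such that $\sup_t|Q_1-Q_0|<\epsilon$ and the mean added variance is at most $u\Gamma^\circ(\epsilon)/2$.

• **Case $w^{*\top}x$ constant.** Independently of the data, let $V=w^{*\top}x+(2u/\epsilon)(w^\circ-w^*)^\top x$ with probability $\epsilon/2$, and $V=w^{*\top}x$ otherwise. The tails differ by at most $\epsilon/2$, and the added variance is $O(u^2)$.

• **Case $w^{*\top}x$ not constant.** The function $D(w^*,\cdot)$ is analytic and vanishes at infinity, so $|D(w^*,t)|=\epsilon$ at only finitely many points $t_j$. Also $\sup_t|D(w_u,t)-D(w^*,t)|\le Cu$ for small $u$. For small $r$, choose a smooth $\chi$ supported within $r$ of these points, with $|\chi|\le r$ and $\chi'=\operatorname{sign}D(w^*,t_j)$ near each $t_j$.

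Put $h=(C+1)u\chi$. For small $u$, Lemma 2 applies with $h_+$ in class 1 and $h_-$ in class 0, and gives $Q_1-Q_0=D(w_u,\cdot)-h'$. In absolute value, this is at most $\epsilon-u$ near the $t_j$. Elsewhere it is at most $\epsilon-c_r+O(u)$ for some $c_r>0$. The added variance is at most $2\int|h|=O(ur^2)$. Choose first $r$ and then $u$ small.

Apply these lotteries to the sample. By the law of large numbers, the uniform convergence of $\hat Q_a$ and Proposition 2, all three excess values are at most $(1-u/2)\Gamma^\circ(\epsilon)+o_P(1)$. On the other hand, by (9), every $w$ with $\hat K(w)\le\epsilon+c$ has
$$\|w-\hat w\|^2_{\hat\Sigma}\ge\Gamma^\circ(\epsilon+2c)-o_P(1).$$
The same lower bound holds for $\Gamma$. For small $c$, right-continuity gives $\Gamma^\circ(\epsilon+2c)>(1-u/2)\Gamma^\circ(\epsilon)+c$. Each excess objective is at least $\|w-\hat w\|^2_{\hat\Sigma}$, so both claims follow. ∎

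### 4.3 The regularized problem

Consider $\min_w\hat L(w)+\lambda\hat K(w)$. Each of (SR), (CI) and (LR) yields a relaxation of this problem when $\epsilon$ is made a variable with cost $\lambda\epsilon$.

**Corollary 1 (Root gaps).** *Assume (A1)–(A3), and (2) with $\lambda$ in place of $\delta$. Up to $o_P(\lambda^2)$, the additive root gap is $\lambda\rho\eta+A\lambda^2/4$ for (SR), $A\lambda^2/4$ for (CI), and zero for (LR).*

*Proof.* Subtract $\hat L(\hat w)+\lambda\hat K(\hat w)$ from every objective. An exact minimizer satisfies $\|w-\hat w\|_{\hat\Sigma}^2\le\lambda(\hat K(\hat w)-\hat K(w))$. This gives first $d=o_P(1)$ and then, by (12), $d=O_P(\lambda)$. The exact value is therefore
$$\min_d\{\|d\|_\Sigma^2+\lambda g^\top d\}+o_P(\lambda^2)=-G\lambda^2/4+o_P(\lambda^2).$$

Let $R(\delta)$ be the excess value of a constrained relaxation. It is convex in $\delta$ and vanishes for $\delta\le0$. The regularized value is $\lambda^2\min_u\{R(\lambda u)/\lambda^2-u\}$.

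It suffices to treat subsequences along which $\eta/\lambda$ has a limit $r$. By Propositions 5 and 6, for each $u$ the ratio $R(\lambda u)/\lambda^2$ converges in probability to
$$\frac{(u-\rho r)_+^2}{G+A},\qquad\frac{u_+^2}{G+A},\qquad\frac{u_+^2}G$$
for (SR), (CI) and (LR), respectively. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). After subtracting $u$ the limits are coercive, so the minima converge as well. They tend to $-\rho r-(G+A)/4$, $-(G+A)/4$ and $-G/4$. ∎

## 5 Conclusion

For small requests, the strong relaxation of fair least squares regression loses an additive $\rho\eta$ to its grid and a factor $\theta$ to variance placed near the critical threshold. The factor persists under every convexification in the space of predictions. Cell inequalities and a semidefinite block of order $n+1$ remove both losses to first order, for the estimator and for the lower bound.

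The sharp results concern two classes, squared loss, a fixed number of features and requests tending to zero. We do not claim that (LR) is exact at a fixed fairness level, and we have not tested it computationally. Its behavior near exact parity, and an analogue for the logistic loss, remain open.
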